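\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cng}{\mathrm{cong}}
\newcommand{\cngR}{\mathrm{cong}_{\mathbb{R}}}
\newcommand{\cngZ}{\mathrm{cong}_{\mathbb{Z}}}
\newcommand{\optR}{\mathrm{opt}_{\mathbb{R}}}
\newcommand{\optZ}{\mathrm{opt}_{\mathbb{Z}}}
\newcommand{\cut}{\mathrm{cut}_G}
\newcommand{\load}{\mathrm{load}}

\title{Sparse Semi-Oblivious Routing:\\{\large A Short Proof That Few Random Paths Suffice}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-oblivious routing fixes a few candidate paths for every pair of vertices, and splits the traffic among them once the demand is known. Take a connected undirected $n$-vertex graph with polynomially many unit-capacity edges, an oblivious routing $R$, and an integer $1\le\alpha\le n$. For each pair $(s,t)$, draw $\alpha+\cut(s,t)$ paths from $R$, where $\cut(s,t)$ is the size of a minimum $(s,t)$-cut. Zuzic, Haeupler and Roeyskoe proved that, with high probability, these paths route every demand with congestion at most $\Oh(\log^2(n)(\alpha+n^{\Oh(1/\alpha)}))$ times that of $R$.

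We prove this theorem in about a page, and improve the factor to $\Oh(\log n+n^{\Oh(1/\alpha)})$. It follows that every such graph has a system of $\Oh(\log n)$ paths per pair that integrally routes every $\{0,1\}$-demand within a factor $\Oh(\log n)$ of the optimal integral congestion.

The proof examines the sampled paths one at a time, and keeps a path unless it is much longer than expected under exponential edge lengths. Its only tools are Markov's inequality, the union bound and the minimax theorem.
\end{abstract}

\section{Introduction}

Installing a route in a network is slow, while changing the rate sent along an installed route is fast. This leads to the following task.

\begin{center}
\begin{minipage}{0.85\textwidth}
\emph{Given an undirected graph, fix a few paths between every two vertices. An adversary inspects the paths and announces a demand. Route this demand on the fixed paths so that the busiest edge carries as little traffic as possible.}
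\end{minipage}
\end{center}

The task is known as \emph{semi-oblivious routing}~\cite{HKL07}. A natural solution, used in traffic engineering~\cite{KYY18}, takes the paths from an \emph{oblivious routing}, which prescribes one distribution over paths for each pair. Zuzic, Haeupler and Roeyskoe~\cite{ZHR23} showed that a few independent draws per pair suffice: with high probability, one sample is competitive on all demands at once.

Their analysis has several layers. It deletes overloaded edges in a fixed order, encodes failed runs as ``bad patterns'', and counts these patterns. The probability of each pattern is bounded through negative association and a large-deviation Chernoff bound. This routes half of each demand of a special form. Two reductions, each losing a factor $\log n$, then pass to whole demands and to general ones.

\subsection{Our Results and Consequences}

We give a short proof of the main theorem of~\cite{ZHR23} (their Theorem~5.3). It has no deletion process, no bad patterns, no negative association and neither of the two lossy reductions. The sample and the hypotheses are unchanged: the graph has polynomially many edges, $1\le\alpha\le n$, and the pair $(s,t)$ receives $\alpha+\cut(s,t)$ paths. The competitive ratio with the oblivious routing improves
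\[
\text{from}\quad \Oh\bigl(\log^2(n)\,(\alpha+n^{\Oh(1/\alpha)})\bigr)\qquad\text{to}\quad \Oh\bigl(\log n+n^{\Oh(1/\alpha)}\bigr).
\]

\textbf{Consequence: Logarithmic Competitiveness.} On these graphs, sampling from R\"acke's routing~\cite{Rac08} with $\alpha=\lceil\log n\rceil$ is $\Oh(\log n)$-competitive against the offline optimum. Up to a constant, this is the guarantee of the routing we sampled from. For integral routing of $\{0,1\}$-demands, $\lceil\log n\rceil$ paths per pair achieve the same ratio.

\textbf{Technical Challenges.} In the edge-by-edge process of~\cite{ZHR23}, one path can affect many steps, and much of the analysis controls the resulting dependence. We proceed path by path, so each step uses a fresh random draw. Our decisions also ignore later paths. We may therefore put the pairs that matter most to an optimal dual solution first, and then keeping half of the paths loses only a factor of two.

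\textbf{Paper organization.} Section~\ref{sec:discussion} states the results, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:notation} fixes notation. The entire proof of the main theorem is in Sections~\ref{sec:structure}--\ref{sec:finish}. Section~\ref{sec:integral} treats integral routing and Section~\ref{sec:lower} gives a lower bound; the main theorem depends on neither.

\section{Technical Discussion}\label{sec:discussion}

\subsection{Overview of Concepts}

We use the model of~\cite{ZHR23}. Throughout, graphs are connected and undirected and have $n\ge2$ vertices. Edges have unit capacity and may be parallel. A \emph{pair} $i=(s,t)$ is an ordered pair of distinct vertices, and $\cut(i)$ is the size of a minimum $(s,t)$-cut. A \emph{routing} $R$ gives each pair $i=(s,t)$ a distribution $R_i$ over simple $(s,t)$-paths. We call it \emph{oblivious} when it is fixed before the demand.

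\begin{definition}[Path Systems and Samples]
A path system $\calP$ gives each pair $i$ a nonempty set $P_i$ of simple paths joining its two vertices. Let $k=(k_i)$ assign a positive integer to each pair. The system is $k$-sparse if $|P_i|\le k_i$ for all $i$. A $k$-sample of $R$ is the random path system in which $P_i$ is formed by $k_i$ draws from $R_i$, with all draws of all pairs independent.
\end{definition}

The cases $k_i=\alpha$ and $k_i=\alpha+\cut(i)$ give $\alpha$-samples and $(\alpha+\cut)$-samples.

\textbf{Competitive Ratio.} A path system is \emph{$C$-competitive with $R$} on a demand if it can route that demand fractionally with at most $C$ times the congestion of $R$. It is \emph{fractionally} (or \emph{integrally}) \emph{$C$-competitive} if its best fractional (or integral) routing is within a factor $C$ of the best such routing in the whole graph.

\subsection{Formal Overview of Results}

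``With high probability'' means with probability at least $1-n^{-h}$, for any chosen constant $h\ge1$. Hidden constants may depend on $h$ and on the polynomial that bounds the number of edges.

\begin{theorem}[$(\alpha+\cut)$-Sample Theorem]\label{thm:main}
Suppose $G$ has $n$ vertices and polynomially many edges. For every oblivious routing $R$ on $G$ and every integer $1\le\alpha\le n$, with high probability, an $(\alpha+\cut)$-sample of $R$ is $\Oh(\log n+n^{\Oh(1/\alpha)})$-competitive with $R$ on all demands simultaneously.
\end{theorem}

Under the same hypotheses, Theorem~5.3 of~\cite{ZHR23} has two conclusions. The ratio is $\Oh(\log^2(n)(\alpha+n^{\Oh(1/\alpha)}))$ on all demands, and $\Oh(\log(n)(\alpha+n^{\Oh(1/\alpha)}))$ on $\{0,1\}$-demands supported on pairs with $\cut(i)=1$. Theorem~\ref{thm:main} implies both.

\begin{corollary}\label{cor:opt}
Suppose $G$ has $n$ vertices and polynomially many edges, and let $1\le\alpha\le n$ be an integer. For some $C=\Oh(n^{\Oh(1/\alpha)}\log n)$, the graph $G$ has
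\begin{enumerate}
\item[(i)] an $(\alpha+\cut)$-sparse path system that is fractionally $C$-competitive on all demands and integrally $C$-competitive on all integral demands;
\item[(ii)] an $\alpha$-sparse path system that is integrally $C$-competitive on all $\{0,1\}$-demands.
\end{enumerate}
\end{corollary}

\textbf{Logarithmic-Sparsity Case.} For $\alpha=\lceil\log n\rceil$ we get $C=\Oh(\log n)$. For any constant $\varepsilon>0$, a suitable $\alpha=\Oh_\varepsilon(\log n/\log\log n)$ gives $C=\Oh(\log^{1+\varepsilon}n)$. At the latter sparsity, the integral ratios in~\cite[Lemma~2.7 and Theorem~2.3]{ZHR23} are $\Oh(\log^4n/\log\log n)$ for (i) and $\Oh(\log^3n/\log\log n)$ for (ii).

For $\alpha=\lceil\log n\rceil$, Theorem~\ref{thm:main} is tight up to a factor $\Oh(\log\log n)$.

\begin{lemma}[Impossibility]\label{lem:lower}
Let $n$ be large and $\alpha=\lceil\log n\rceil$. There are an $n$-vertex graph with $\Oh(n\log n)$ edges and a routing $R$ such that, with probability $1-o(1)$, an $(\alpha+\cut)$-sample of $R$ has competitive ratio $\Omega(\log n/\log\log n)$ with $R$.
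\end{lemma}

\section{Related Work}\label{sec:related}

\textbf{Oblivious and Semi-Oblivious Routing.} R\"acke~\cite{Rac08} constructed $\Oh(\log n)$-competitive oblivious routings for all undirected graphs. Hajiaghayi, Kleinberg and Leighton~\cite{HKL07} showed that on some graphs, even polynomially many paths per pair leave a fractional ratio of $\Omega(\log n/\log\log n)$.

The closest work is~\cite{ZHR23}, which contains the only earlier proof of the sample theorem that we know of. We keep one of its central ideas. Asking only half of the paths to survive makes the failure probability exponentially small in the number of pairs involved, and this pays for a union bound over the choice of those pairs. Haeupler, Patel, Roeyskoe, Stein and Zuzic~\cite{HPR24} apply the path systems of~\cite{ZHR23} to deterministic local routing, and use bad patterns again to analyze scheduling. Haeupler and Paramonov~\cite{HP26} protect oblivious routings against an adaptive adversary in a different model, where paths may be resampled over time.

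\textbf{Exponential Edge Lengths.} Our potential function is a variant of Raghavan's pessimistic estimator~\cite{Rag88}; see also Young~\cite{You95}. Lengths that grow exponentially with the load are standard in online routing~\cite{AAF97}. Awerbuch, Azar and Plotkin~\cite{AAP93} use them to admit a request only when its path is short.

\textbf{Duality and Greedy Orders.} It is a known use of duality to turn a guarantee for every weighting into a single fractional solution. Examples are the metarounding of Carr and Vempala~\cite{CV02} and the contention resolution schemes of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ14}. Sorting by value and comparing prefixes is the classical analysis of the greedy algorithm~\cite{KH78}. Our contribution is to combine these ideas with a union bound over all orders.

\section{Formal Notation}\label{sec:notation}

\textbf{Graphs and Lengths.} We write $G=(V,E)$ and $m=|E|$. For $x\colon E\to\mathbb{R}_{\ge0}$ and a path $p$, let $x(p)=\sum_{e\in p}x(e)$.

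\textbf{Congestion.} A \emph{demand} $d$ gives each pair $i$ a real number $d_i\ge0$. For a routing $R$, set
\[
q_i(e)=\mathbb{P}_{p\sim R_i}[e\in p],\qquad \cng(R,d)=\max_{e\in E}\sum_i d_i\,q_i(e).
\]
Let $\optR(d)$ be the least congestion of any routing on $d$, and $\cngR(\calP,d)$ the least congestion of a routing that uses only paths of $\calP$. For integral $d$, define $\optZ(d)$ and $\cngZ(\calP,d)$ in the same way, but require each unit of demand to follow a single path.

\textbf{Logarithms.} Logarithms are to base $2$. We use
\begin{equation}\label{eq:elementary}
2^{w}\le1+w\quad(0\le w\le1),\qquad\qquad 1+z\le\exp(z)\le2^{3z/2}\quad(z\ge0).
\end{equation}

\textbf{Duality.} The minimax theorem~\cite{vN28} states that $\min_a\max_b f(a,b)=\max_b\min_a f(a,b)$ when $f$ is bilinear and $a,b$ range over nonempty polytopes. Apply it to $\sum_i d_i\,\mathbb{E}_{p\sim R'_i}[\ell(p)]$, where $R'$ ranges over routings on $\calP$ and $\ell$ over probability distributions on $E$. The maximum over $\ell$ is $\cng(R',d)$, and the minimum over $R'$ picks a shortest candidate for each pair. Hence
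\begin{equation}\label{eq:dual}
\cngR(\calP,d)=\max_{\ell}\ \sum_i d_i\min_{p\in P_i}\ell(p).
\end{equation}

\section{Analyzing Sparse Fractional Semi-Oblivious Routings}\label{sec:fractional}

Cuts play no role until the last step, so we allow arbitrary numbers of draws.

\begin{theorem}[$k$-Sample Theorem]\label{thm:general}
Let $R$ be a routing on an $m$-edge graph and let $\alpha,h\ge1$. Let $\calP$ be a $k$-sample of $R$ with $k_i\ge\alpha$ for every pair $i$. Put $K=\sum_ik_i$ and $\lambda=4K^{2(h+3)/\alpha}$. With probability at least $1-K^{-h}$, every demand $d$ satisfies
\[
\cngR(\calP,d)\le3\lambda\,\cng(R,d)+(2\log m+1)\max_i\frac{d_i}{k_i}.
\]
\end{theorem}

\subsection{Technical Overview}

We would like to send $d_i/k_i$ units along each path drawn for pair $i$. This can overload an edge, because the adversary may select many pairs that each have a path through it. So we discard some paths.

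\textbf{Idea: Filter the Paths.} We scan the draws and maintain edge lengths that grow exponentially with the load. A draw is rejected if it is more than $\lambda$ times as long as expected. The accepted draws always have low congestion. Rejections are so rare that, for all weights and all orders of the pairs, at least half of the draws are accepted.

\textbf{Idea: Let the Dual Choose the Order.} A pair may still lose all of its draws. By \eqref{eq:dual}, however, we only have to bound one weighted sum over the pairs. If we scan the most valuable draws first, accepting half of every prefix captures half of this sum.

\subsection{Structure of the Proof}\label{sec:structure}

Below, repeated draws of the same path count separately.

\begin{definition}[Lists and the Filter]
A list is a sequence of distinct pairs in which each pair $i$ carries a weight $w_i\in\{\frac1K,\frac2K,\dots,1\}$. On a given list, the filter starts with lengths $x(e)=1$ for all $e\in E$. It visits the pairs in list order, and the $k_i$ draws of each pair in the order they were drawn. For a draw $p$ of pair $i$, it performs two steps.
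\begin{enumerate}
\item For every edge $e$, divide $x(e)$ by $1+\lambda w_iq_i(e)$. With these new lengths, let $\mu=\sum_eq_i(e)x(e)$.
\item If $x(p)\le\lambda\mu$, accept $p$ and multiply $x(e)$ by $1+w_i$ for every $e\in p$. Otherwise, reject $p$.
\end{enumerate}
Each draw has the weight of its pair, and $\load(e)$ is the total weight of the accepted draws that contain $e$.
\end{definition}

\begin{lemma}[Main Lemma]\label{lem:main}
In the setting of Theorem~\ref{thm:general}, the following hold.
\begin{enumerate}
\item[(a)] For every outcome of the draws, every list $L$ and every edge $e$,
\[
\load(e)\le\log m+\tfrac32\lambda\sum_{i\in L}k_iw_iq_i(e).
\]
\item[(b)] With probability at least $1-K^{-h}$, on every list, the filter accepts at least half of the draws it visits.
\end{enumerate}
\end{lemma}

We first prove the lemma, and then apply it to a list chosen by duality.

\subsection{Proving the Main Lemma}

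\begin{proof}[Proof of (a)]
For each draw, Step~1 lowers the total length $\sum_ex(e)$ by exactly $\lambda w_i\mu$. Step~2 either leaves it unchanged or raises it by $w_ix(p)\le\lambda w_i\mu$. The total starts at $m$, so every final length is at most $m$. Collecting the factors applied to $x(e)$ and using \eqref{eq:elementary}, we get
\[
m\ \ge\ x(e)\ \ge\ 2^{\load(e)}\prod_{i\in L}2^{-\frac32\lambda k_iw_iq_i(e)}.
\]
Taking logarithms proves the claim.
\end{proof}

\begin{proof}[Proof of (b)]
Fix a list of $r\ge1$ pairs. The filter visits $T\ge\alpha r$ independent draws. When it tests a draw $p$, the lengths $x$ are determined by the earlier draws. Conditioned on those draws, $x(p)$ has mean $\mu>0$, so by Markov's inequality $p$ is rejected with probability at most $1/\lambda$. Hence any prescribed set of $\lceil T/2\rceil$ draws is rejected entirely with probability at most $\lambda^{-T/2}$. There are at most $2^T$ such sets, so the list violates (b) with probability at most
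\[
2^T\lambda^{-T/2}=K^{-(h+3)T/\alpha}\le K^{-(h+3)r}.
\]
There are at most $K$ pairs and $K$ weights, and thus at most $K^{2r}$ lists of $r$ pairs. Since $K\ge2$, some list violates (b) with probability at most $\sum_{r\ge1}K^{-(h+1)r}\le K^{-h}$.
\end{proof}

\subsection{Finishing the Proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix draws for which the event in Lemma~\ref{lem:main}(b) holds. The event covers all lists, so we may now choose a list that depends on the draws.

Let $d\ne0$ be a demand. Both sides of the claimed inequality scale with $d$, so assume $\max_id_i/k_i=1$. Let $\ell$ attain the maximum in \eqref{eq:dual}, and put $y_i=\min_{p\in P_i}\ell(p)$. Paths are simple, so $0\le y_i\le1$. Round $d_i/k_i$ down to a multiple $w_i$ of $1/K$, and put $v_i=w_iy_i$. Then $k_iw_i\le d_i\le k_iw_i+k_i/K$, and therefore
\begin{equation}\label{eq:one}
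\cngR(\calP,d)=\sum_id_iy_i\le1+\sum_ik_iv_i.
\end{equation}

List the pairs that have $w_i>0$ in nonincreasing order of $v_i$, with weights $w_i$, and run the filter. Let $a_i$ be the number of accepted draws of pair $i$, with $a_i=0$ for unlisted pairs. For each $\tau\ge0$, the pairs with $v_i>\tau$ form a prefix of the list. This prefix is itself a list, and the filter makes the same decisions on it. So (b) gives $\sum_{i:v_i>\tau}k_i\le2\sum_{i:v_i>\tau}a_i$. Integrating over $\tau\ge0$ yields
\begin{equation}\label{eq:two}
\sum_ik_iv_i\le2\sum_ia_iv_i.
\end{equation}

Every accepted draw $p$ of pair $i$ satisfies $v_i\le w_i\ell(p)$. We sum this over the accepted draws, and then use (a), $k_iw_i\le d_i$ and $\sum_e\ell(e)=1$:
\begin{equation}\label{eq:three}
\sum_ia_iv_i\le\sum_e\ell(e)\,\load(e)\le\log m+\tfrac32\lambda\,\cng(R,d).
\end{equation}
Together, \eqref{eq:one}--\eqref{eq:three} give $\cngR(\calP,d)\le1+2\log m+3\lambda\,\cng(R,d)$.
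\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k_i=\alpha+\cut(i)$. Every routing sends all $d_i$ units of pair $i$ across the $\cut(i)$ edges of a minimum cut, so
\begin{equation}\label{eq:cut}
\frac{d_i}{k_i}\le\frac{d_i}{\cut(i)}\le\optR(d)\le\cng(R,d).
\end{equation}
Moreover, $n\le K\le n^2(n+m)=n^{\Oh(1)}$. By Theorem~\ref{thm:general}, with probability at least $1-n^{-h}$, the competitive ratio with $R$ is at most $3\lambda+2\log m+1=\Oh(\log n+n^{\Oh(1/\alpha)})$.
\end{proof}

\section{Integral Semi-Oblivious Routing}\label{sec:integral}

Theorem~\ref{thm:general} applies to $\alpha$-samples directly, without the auxiliary graph used in~\cite{ZHR23}. As in that paper, we compare with the offline optimum through R\"acke's theorem, and obtain integral routings by the randomized rounding of Raghavan and Thompson~\cite{RT87}.

\begin{theorem}[\cite{Rac08}]\label{thm:racke}
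On every $n$-vertex graph there is a routing $R$ with $\cng(R,d)\le\Oh(\log n)\,\optR(d)$ for all demands $d$.
\end{theorem}

\begin{lemma}[Rounding]\label{lem:round}
Every path system $\calP$ and integral demand $d$ satisfy $\cngZ(\calP,d)\le\frac32\cngR(\calP,d)+\log m$.
\end{lemma}

\begin{proof}
Route each unit of demand independently according to an optimal fractional routing $R'$ on $\calP$. Let $Y_e$ count the units that use $e$. By \eqref{eq:elementary},
\[
\mathbb{E}\sum_e2^{Y_e}=\sum_e\prod_i\bigl(1+\mathbb{P}_{p\sim R'_i}[e\in p]\bigr)^{d_i}\le m\,2^{\frac32\cngR(\calP,d)}.
\]
In some outcome the sum is at most its mean, and then every $Y_e$ obeys the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Take $R$ from Theorem~\ref{thm:racke}. Let $k_i=\alpha+\cut(i)$ for (i) and $k_i=\alpha$ for (ii). Fix a $k$-sample $\calP$ that satisfies the conclusion of Theorem~\ref{thm:general} with $h=1$. In both cases $K=n^{\Oh(1)}$, so $\lambda=\Oh(n^{\Oh(1/\alpha)})$.

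Let $d\ne0$. In case (i), \eqref{eq:cut} gives $\max_id_i/k_i\le\optR(d)$, so $\cngR(\calP,d)\le\Oh(\lambda\log n)\,\optR(d)$. This is the fractional claim. If $d$ is integral, then $\optZ(d)\ge\max\{1,\optR(d)\}$, and in case (ii) we have $\max_id_i/k_i\le1$. So in both cases $\cngR(\calP,d)\le\Oh(\lambda\log n)\,\optZ(d)$. By Lemma~\ref{lem:round}, the same bound holds for $\cngZ(\calP,d)$ with a larger constant.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The lower bounds of~\cite[Section~8]{ZHR23} concern small $\alpha$, where the term $n^{\Oh(1/\alpha)}$ dominates. The following example concerns the term $\log n$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take a path on $n$ vertices and replace each edge by a bundle of $\alpha$ parallel edges. Let $R$ choose an edge uniformly and independently in each bundle that it crosses. Let $d$ send one unit from one end of the path to the other. Then $\cng(R,d)=1/\alpha$, and this pair receives $2\alpha$ draws.

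Put $r=\lfloor\log n/(2\log\alpha)\rfloor$, so that $1\le r\le\alpha$. Any $r$ given draws all use the same edge of a given bundle with probability $\alpha^{1-r}\ge n^{-1/2}$, independently over the $n-1$ bundles. There are at most $(2\alpha)^r\le\alpha^{2r}\le n$ sets of $r$ draws. So with probability at least $1-n\exp(-(n-1)/\sqrt n)$, every $r$ draws share an edge.

However the unit of demand is split among the $2\alpha$ draws, the $r$ heaviest carry at least $r/(2\alpha)$ in total. Their common edge gives $\cngR(\calP,d)\ge\frac r2\,\cng(R,d)$, and $r=\Omega(\log n/\log\log n)$.
\end{proof}

\end{document}
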